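\documentclass[11pt,a4paper,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cl}{\mathcal{T}^s_\kappa(A)}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\title{A short proof of the optimal approximation rates of convolution-product expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study integral operators on the circle whose impulse responses are supported in an interval of length $\kappa$ and vary with a uniform Sobolev regularity of integer order $s\geq 1$.
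Escande and Weiss showed that convolution-product expansions with $m$ terms approximate them at the optimal rate $\sqrt{\kappa}\,m^{-s}$ in Hilbert-Schmidt norm.
Their proof quotes a separate approximation theorem for Fourier series, for splines and for wavelets.
We give a short proof that quotes none.
The spline estimate is deduced from the Fourier estimate by integration by parts, and the wavelet estimate from the spline estimate by Bessel's inequality.
Optimality is read on an example in which every slice is a single cosine.
The error constants are explicit, the worst case lower bound has no loss in the exponent, and the operation counts follow from a single lemma.
\end{abstract}

\section*{Acknowledgments}

The theorem reproved here is due to P.~Escande and P.~Weiss \cite{EW16}, and so is its reduction to functions of one variable. The origins of the other ingredients are given in the introduction.

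\section{Introduction}\label{sec:intro}

This note deals with integral operators on the circle $\Omega=\R/\Z$, written as
\begin{equation}\label{eq:H}
 Hu(x)=\int_\Omega T(x-y,y)\,u(y)\,dy.
\end{equation}
The function $T$ is called the \emph{time varying impulse response} (TVIR) of $H$, and we call the functions $T(x,\cdot)$ its \emph{slices}. If the slices are constant, $H$ is a convolution. If they are smooth, one may hope to replace $H$ by a \emph{convolution-product expansion of order $m$}:
\begin{equation}\label{eq:Hm}
 H_mu=\sum_{k=1}^m h_k\star(w_k\odot u),\qquad h_k,w_k\in L^2(\Omega).
\end{equation}
Here $\star$ is the convolution and $\odot$ the pointwise product. The $h_k$ are the \emph{filters} and the $w_k$ are the \emph{windows}. Such sums can be evaluated with the fast Fourier transform (FFT), which explains their popularity in imaging \cite{NO98,FR05,HSSH10,DTS15}.

Escande and Weiss \cite{EW16} analyzed five choices of windows: Fourier atoms, B-splines, wavelets, singular vectors \cite{FR05} and optimized windows with prescribed supports \cite{DTS15}. Assume that the slices are uniformly bounded in $H^s(\Omega)$, for an integer $s\geq1$, and vanish for $|x|>\kappa/2$. Their main result has three parts.
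\begin{itemize}
 \item[i)] All five methods achieve $\|H-H_m\|_{HS}=O(\sqrt\kappa\,m^{-s})$, provided that the splines and wavelets have a high enough order.
 \item[ii)] No choice of filters and windows gives a better exponent on the whole class.
 \item[iii)] For a small target error $\epsilon$, a product with $H_m$ on $n$ grid points takes $O(\kappa^{1/(2s)}\epsilon^{-1/s}n\log n)$ operations with Fourier atoms or singular vectors, and $O(\kappa^{1+1/(2s)}\epsilon^{-1/s}n\log(\kappa n))$ with the other windows. The discretization error is not counted in $\epsilon$.
\end{itemize}

Most of the work behind i) lies in three approximation theorems that \cite{EW16} takes from textbooks. The one for wavelets is usually obtained from the characterization of $H^s$ by wavelet coefficients \cite{Mal99}, or from a local polynomial approximation on each support followed by a count of overlaps \cite{Coh03}. For splines, Sande, Manni and Speleers \cite{SMS19} gave a short proof, with the same constant as below, by two inductions on norms of integral operators. The rate $m^{-s}$ for low-rank approximation of functions of two variables has also been studied for its own sake \cite{GH14,GL18,Vol23}. In particular, \cite{Vol23} contains lower bounds close to ii), for slices whose $H^s$ norm is square integrable in $x$.

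The purpose of this note is a simpler proof of i), ii) and iii), stated precisely in theorem \ref{thm:main}. It differs from the earlier route in four places.
\begin{itemize}
 \item Wavelets need no approximation theory of their own. Each discarded wavelet avoids one of two staggered grids, hence is orthogonal to the splines on that grid. Bessel's inequality then treats all scales at once, boundary wavelets included.
 \item The spline estimate takes a single induction on the norms of the primitives of the error, started by the Fourier estimate.
 \item The worst case TVIR has one cosine per slice, instead of a Fourier series. Its smoothness and its singular values can be seen directly. For each $m$ it gives the exact order $m^{-s}$, where \cite{EW16} has $m^{-s-\eta}$ with $\eta>0$.
 \item One operation count serves all five methods, with no sum over scales.
\end{itemize}
Beyond elementary analysis, we only take for granted the FFT and the existence of the objects that define the methods, namely wavelet bases and the singular value decomposition (SVD).

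Several of the tools are old. Passing to a primitive that vanishes at the knots is a classical duality device of spline theory, see e.g.\ \cite{Kor91}, and the step of our induction is the inequality $\|F'\|^2\leq\|F\|\|F''\|$ of Hardy, Littlewood and P\'olya \cite{HLP52}. A chain of inequalities of the same form as \eqref{eq:chain} is derived through Fourier expansions in \cite{YZ26}. Vanishing moments and shifted grids are both familiar in harmonic analysis, although we do not know an earlier source for the reduction in lemma \ref{lem:wavelet}. Lemma \ref{lem:schmidt} is Schmidt's theorem \cite{Sch07} with a standard proof in the manner of Ky Fan \cite{Fan49}. Lemma \ref{lem:cost} is Stockham's sectioning method \cite{Sto66}, already used in \cite{HSSH10,EW16}.

Section \ref{sec:notation} fixes the notation. Section \ref{sec:prelim} expresses the error and the cost in terms of the windows. Fixed windows are treated in section \ref{sec:linear}, and adaptive windows and lower bounds in section \ref{sec:adaptive}. The theorem is assembled in section \ref{sec:summary}.

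\section{Notation}\label{sec:notation}

Functions on $\Omega$ are viewed as $1$-periodic functions on $\R$ or as functions on $[-1/2,1/2]$, and may take complex values. We write $\|\cdot\|$ for $L^2$ norms and $(u\otimes v)(x,y)=u(x)v(y)$. Throughout, $s\geq1$ is an integer and $H^s(\Omega)$ is the periodic Sobolev space, with norm $\|f\|_{H^s}=\sum_{j=0}^s\|f^{(j)}\|$. For a finite dimensional subspace $E$ of $L^2(\Omega)$, $P_E$ is the orthogonal projector on $E$ and $d(f,E)=\|f-P_Ef\|$.

\begin{definition}[Fourier windows]
For $m\geq 1$, these are the functions $\exp(2i\pi ky)$ with $k\in\Z$ and $|k|<m/2$. There are at most $m$ of them. Their span is denoted $\mathcal F_m$.
\end{definition}

\begin{definition}[Spline windows]
For integers $\alpha\geq0$ and $m\geq1$, let $B_{\alpha,m}$ be $m^\alpha$ times the convolution on $\Omega$ of $\alpha+1$ copies of $\mathbf 1_{[0,1/m)}$. The windows are $B_{\alpha,m}(\cdot-k/m)$ for $0\leq k<m$. Their span is denoted $\mathcal B_{\alpha,m}$.
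\end{definition}

By induction on $\alpha$, these windows sum to $1$, they are polynomials of degree at most $\alpha$ between consecutive points of $\frac1m\Z$, and $B_{\alpha,m}$ is supported in $[0,(\alpha+1)/m]$ modulo $1$.

For wavelets, we use the same bases as \cite{EW16}, constructed in \cite[Section 4]{CDV93}. Let $\alpha\geq1$ and $m=2^J\geq2\alpha$. That construction gives an orthonormal basis of $L^2([-1/2,1/2])$, made of $m$ scaling functions and of the set $\Psi$ of wavelets of scales $j\geq J$, with two properties:
\begin{itemize}
 \item[(W1)] each element of the basis is supported in an interval of length at most $2\alpha/m$;
 \item[(W2)] each $\psi\in\Psi$ is orthogonal to the polynomials of degree less than $\alpha$.
\end{itemize}

\begin{definition}[Wavelet windows]
These are the $m$ scaling functions above. Their span is denoted $\mathcal V_{\alpha,m}$.
\end{definition}

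Projecting on $\mathcal V_{\alpha,m}$ amounts to discarding the scales $j\geq J$ from the wavelet series, so it gives the wavelet approximation of \cite{EW16}. Our conventions differ from that paper in two harmless ways. Its B-splines are centered, which translates the space $\mathcal B_{\alpha,m}$. Its Fourier and wavelet sums of index $m$ have a number of terms comparable to $m$, whereas ours have at most $m$.

\section{Preliminary facts}\label{sec:prelim}

\subsection{The class of operators}

\begin{definition}[Class $\Cl$]
Let $A>0$ and $0<\kappa\leq1$. A measurable function $T:\Omega\times\Omega\to\R$ belongs to $\Cl$ if $\|T(x,\cdot)\|_{H^s}\leq A$ for all $x$, and $T(x,\cdot)=0$ for $\kappa/2<|x|\leq 1/2$.
\end{definition}

Taking $\kappa=1$ removes the support condition.

\subsection{Reduction to a choice of windows}

The TVIR of \eqref{eq:Hm} is $T_m=\sum_k h_k\otimes w_k$, as observed in \cite{DTS15,EW16}. The Hilbert-Schmidt norm is the $L^2$ norm of the kernel, so the change of variable $x\mapsto x+y$ gives
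\begin{equation}\label{eq:slices}
 \|H-H_m\|_{HS}^2=\int_\Omega\|T(x,\cdot)-T_m(x,\cdot)\|^2\,dx\geq\int_\Omega d(T(x,\cdot),E)^2\,dx,
\end{equation}
where $E=\mathrm{span}(w_1,\dots,w_m)$. Equality holds exactly when $T_m(x,\cdot)=P_ET(x,\cdot)$ for almost every $x$. To obtain it, write $P_Ef=\sum_k\lambda_k(f)w_k$ with bounded linear forms $\lambda_k$, and set $h_k(x)=\lambda_k(T(x,\cdot))$. We call this $H_m$ the expansion \emph{associated with the windows}.

\begin{lemma}\label{lem:reduction}
Let $T\in\Cl$ and let $H_m$ be associated with windows spanning $E$. Its filters are supported in $[-\kappa/2,\kappa/2]$. If $d(f,E)\leq\gamma\|f\|_{H^s}$ for all $f\in H^s(\Omega)$, then $\|H-H_m\|_{HS}\leq\gamma A\sqrt\kappa$.
\end{lemma}
\begin{proof}
The filters and the last integrand in \eqref{eq:slices} vanish for $|x|>\kappa/2$. Elsewhere this integrand is at most $\gamma^2A^2$.
\end{proof}

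\subsection{Discretization and complexity}\label{sec:cost}

Operations are counted as in \cite{EW16}. Functions are replaced by vectors of size $n$, written in bold, and convolutions are circular. A function supported in an arc of length $L$ becomes a vector supported on at most $Ln+1$ cyclically consecutive entries. The filters and windows are precomputed. Errors always refer to the operators $H$ and $H_m$ before discretization.

\begin{lemma}\label{lem:cost}
Assume that $\kappa n\geq2$, that the filters are supported in $[-\kappa/2,\kappa/2]$ and that each window is supported in an arc of length at most $L$. Then a product with $\bs H_m$ or $\bs H_m^*$ takes $O\big(n+m(L+\kappa)\,n\log(\kappa n)\big)$ operations.
\end{lemma}
\begin{proof}
Let $q=\lceil\kappa n\rceil$ and set the output to zero. Cut each $\bs w_k\odot\bs u$ into at most $L/\kappa+2$ blocks of at most $q$ consecutive entries. Convolve each block with $\bs h_k$ by zero-padded FFTs and add the result, which has at most $2q$ entries, to the output. There are at most $m(L/\kappa+2)$ blocks, each costing $O(q\log q)$. Every step is a restriction, a pointwise product, a zero-padding, an FFT or an accumulation, and its adjoint has the same cost.
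\end{proof}

\section{Projections on fixed subspaces}\label{sec:linear}

We now find the constant $\gamma$ of lemma \ref{lem:reduction} for the three spaces of section \ref{sec:notation}. Each estimate is used to prove the next.

\subsection{Fourier windows}

\begin{lemma}\label{lem:fourier}
For $m\geq1$ and $f\in H^s(\Omega)$, $d(f,\mathcal F_m)\leq(\pi m)^{-s}\|f^{(s)}\|$.
\end{lemma}
\begin{proof}
Let $\hat f[k]$ be the Fourier coefficients of $f$. By Parseval's identity,
\[
 d(f,\mathcal F_m)^2=\sum_{|k|\geq m/2}|\hat f[k]|^2\leq\sum_{k\in\Z}\Big(\frac{2\pi k}{\pi m}\Big)^{2s}|\hat f[k]|^2=(\pi m)^{-2s}\|f^{(s)}\|^2.\qedhere
\]
\end{proof}

The case $s=1$, $m=2$ says that $\|f\|\leq\|f'\|/(2\pi)$ when $f$ has zero mean. If $F\in H^1(0,h)$ vanishes at both ends, its odd $2h$-periodic extension is locally in $H^1$ and has zero mean. Rescaling therefore gives Wirtinger's inequality
\begin{equation}\label{eq:wirtinger}
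 \|F\|_{L^2(0,h)}\leq\frac h\pi\,\|F'\|_{L^2(0,h)}.
\end{equation}

\subsection{Spline windows}

\begin{lemma}\label{lem:spline}
For $\alpha\geq s-1$, $m\geq1$ and $f\in H^s(\Omega)$,
\begin{equation}
 d(f,\mathcal B_{\alpha,m})\leq(\pi m)^{-s}\|f^{(s)}\|.
\end{equation}
The same bound holds for every translate of $\mathcal B_{\alpha,m}$.
\end{lemma}
\begin{proof}
Set $g=f-P_{\mathcal B_{\alpha,m}}f$, $\beta=\alpha+1$ and $\delta=1/(\pi m)$. Constants are splines, so $g$ has zero mean. Taking primitives of zero mean repeatedly, we get periodic functions $G_0=g,G_1,\dots,G_\beta$ with $G_j'=G_{j-1}$.

Let $\Delta F(t)=F(t+1/m)-F(t)$. For every $k\in\Z$, the orthogonality of $g$ to $B_{\alpha,m}(\cdot-k/m)$ reads
\[
 0=\int_{[0,1/m]^\beta}g(k/m+t_1+\dots+t_\beta)\,dt=\Delta^\beta G_\beta(k/m).
\]
Hence the sequence $G_\beta(k/m)$ is a polynomial in $k$. Being periodic, it is constant. Subtracting this constant from $G_\beta$, we may assume that $G_\beta$ vanishes on $\frac1m\Z$. We claim that
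\begin{equation}\label{eq:chain}
 \|G_j\|\leq\delta\|G_{j-1}\|\qquad\text{for }1\leq j\leq\beta.
\end{equation}
For $j=\beta$, this is \eqref{eq:wirtinger} on each cell of the grid. If $1\leq j<\beta$ and the claim holds for $j+1$, an integration by parts gives
\[
 \|G_j\|^2=-\langle G_{j+1},G_{j-1}\rangle\leq\delta\|G_j\|\,\|G_{j-1}\|,
\]
so it holds for $j$. Since $s\leq\beta$, we obtain $\|G_s\|\leq\delta^s\|g\|$, and
\[
 \|g\|^2=\langle f,g\rangle=(-1)^s\langle f^{(s)},G_s\rangle\leq\delta^s\|f^{(s)}\|\,\|g\|.
\]
This is the desired bound. For a translated space, translate $f$.
\end{proof}

\subsection{Wavelet windows}

\begin{lemma}\label{lem:wavelet}
For $\alpha\geq s$, $m=2^J\geq2\alpha$ and $f\in H^s(\Omega)$,
\begin{equation}
 d(f,\mathcal V_{\alpha,m})\leq(4\alpha/m)^s\|f\|_{H^s}.
\end{equation}
\end{lemma}
\begin{proof}
If $m<4\alpha$, use $d(f,\mathcal V_{\alpha,m})\leq\|f\|$. Otherwise, let $M=\lfloor m/(4\alpha)\rfloor\geq m/(8\alpha)$ and consider the grids
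\[
 \Gamma_0=\tfrac1M\Z\qquad\text{and}\qquad\Gamma_1=\Gamma_0+\tfrac1{2M}.
\]
For $i=0,1$, lemma \ref{lem:spline} gives a spline $S_i$ of degree $s-1$ with knots in $\Gamma_i$ such that $\|f-S_i\|\leq(\pi M)^{-s}\|f^{(s)}\|$.

By (W1), each $\psi\in\Psi$ vanishes almost everywhere outside an open interval of length at most $2\alpha/m\leq1/(2M)$. This interval cannot meet both grids. If it misses $\Gamma_i$, then $S_i$ is a polynomial on it, and $\langle S_i,\psi\rangle=0$ by (W2). Thus $\langle f,\psi\rangle$ equals $\langle f-S_0,\psi\rangle$ or $\langle f-S_1,\psi\rangle$, and Bessel's inequality yields
\[
 d(f,\mathcal V_{\alpha,m})^2=\sum_{\psi\in\Psi}|\langle f,\psi\rangle|^2\leq\|f-S_0\|^2+\|f-S_1\|^2\leq2\Big(\frac{8\alpha}{\pi m}\Big)^{2s}\|f^{(s)}\|^2.
\]
It remains to note that $2(2/\pi)^{2s}\leq8/\pi^2<1$.
\end{proof}

\subsection{A by-product: Meyer's representation}

The paper \cite{EW16} also compresses $T$ in both variables when it is smooth in $x$. This is not needed for theorem \ref{thm:main}, but it follows at once from lemma \ref{lem:wavelet}.

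\begin{proposition}
Let $r\geq1$ be an integer, let $\alpha\geq\max(r,s)$ and let $m_1,m_2\geq2\alpha$ be powers of two. Assume that $\int_\Omega\|T(\cdot,y)\|_{H^r}^2\,dy$ and $\int_\Omega\|T(x,\cdot)\|_{H^s}^2\,dx$ are at most $\kappa A^2$. The orthogonal projection $\tilde T$ of $T$ on $\mathcal V_{\alpha,m_1}\otimes\mathcal V_{\alpha,m_2}$ satisfies
\begin{equation}
 \|T-\tilde T\|\leq A\sqrt\kappa\,\big((4\alpha/m_1)^r+(4\alpha/m_2)^s\big).
\end{equation}
\end{proposition}
\begin{proof}
Let $P_x$ and $P_y$ be the projectors acting in each variable. Then $T-\tilde T=(I-P_x)T+P_x(I-P_y)T$, and $P_x$ has norm $1$. Apply lemma \ref{lem:wavelet} in $x$ to $(I-P_x)T$ and in $y$ to $(I-P_y)T$, and integrate in the other variable.
\end{proof}

With $m_1$ of order $m^{s/(r+s)}$ and $m_2$ of order $m^{r/(r+s)}$, one stores $O(m)$ coefficients and the error is $O(A\sqrt\kappa\,m^{-rs/(r+s)})$, as in \cite{EW16}.

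\section{Adaptive windows and optimality}\label{sec:adaptive}

\subsection{Singular vectors}

An SVD of $T\in L^2(\Omega\times\Omega)$ is an expansion
\begin{equation}\label{eq:svd}
 T=\sum_{l\geq1}\sigma_l\,f_l\otimes e_l,\qquad\sigma_1\geq\sigma_2\geq\dots\geq0,
\end{equation}
converging in $L^2$, where $(f_l)$ and $(e_l)$ are orthonormal. A finite sum is completed by terms with $\sigma_l=0$. Every such $T$ has an SVD \cite{Sch07}. The method of \cite{FR05} takes $e_1,\dots,e_m$ as windows, so that $T_m$ is the sum of the first $m$ terms.

\begin{lemma}\label{lem:schmidt}
If $T$ is given by \eqref{eq:svd}, every expansion of order $m$ satisfies $\|H-H_m\|_{HS}^2\geq\sum_{l>m}\sigma_l^2$, with equality for the truncated SVD.
\end{lemma}
\begin{proof}
The equality is clear. Let $E$ be the span of any $m$ windows and set $p_l=\|P_Ee_l\|^2\in[0,1]$. Bessel's inequality, applied to each vector of an orthonormal basis of $E$, gives $\sum_lp_l\leq m$. Hence
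\[
 \sum_l\sigma_l^2p_l\leq\sigma_m^2\sum_lp_l+\sum_{l\leq m}(\sigma_l^2-\sigma_m^2)\leq\sum_{l\leq m}\sigma_l^2.
\]
Since $(f_l)$ is orthonormal, the right-hand side of \eqref{eq:slices} equals $\sum_l\sigma_l^2(1-p_l)$, and the result follows.
\end{proof}

In particular, singular vectors do at least as well as Fourier windows, and lemmas \ref{lem:reduction} and \ref{lem:fourier} give the following bound.

\begin{corollary}\label{cor:svd}
For $T\in\Cl$, the truncated SVD satisfies $\|H-H_m\|_{HS}\leq A\sqrt\kappa\,(\pi m)^{-s}$.
\end{corollary}

\subsection{Lower bounds}

\begin{proposition}\label{prop:lower}
Let $t_1\geq t_2\geq\dots\geq0$ have sum $1$. There is $T\in\Cl$ such that, for all $m\geq1$ and all expansions of order $m$,
\begin{equation}\label{eq:lower}
 \|H-H_m\|_{HS}\geq\frac A2\sqrt{\kappa\,m\,t_{2m}}\;(4\pi m)^{-s}.
\end{equation}
\end{proposition}
\begin{proof}
Choose disjoint intervals $X_l\subset[-\kappa/2,\kappa/2]$ of lengths $\kappa t_l$, and let $e_l(y)=\sqrt2\cos(2\pi ly)$. Define
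\[
 T(x,y)=\frac A2\,(2\pi l)^{-s}e_l(y)\quad\text{for }x\in X_l,
\]
and $T(x,\cdot)=0$ for all other $x$. Since $\|e_l\|_{H^s}=\sum_{j=0}^s(2\pi l)^j\leq2(2\pi l)^s$, we have $T\in\Cl$. The indicators of the $X_l$ are orthogonal, so normalizing those with $t_l>0$ puts $T$ in the form \eqref{eq:svd} with $\sigma_l=\frac A2\sqrt{\kappa t_l}\,(2\pi l)^{-s}$. By lemma \ref{lem:schmidt}, the squared error is at least $\sum_{l=m+1}^{2m}\sigma_l^2\geq m\sigma_{2m}^2$.
\end{proof}

\subsection{Windows with prescribed supports}

The method of \cite{DTS15}, in the form analyzed in \cite{EW16}, minimizes $\|H-H_m\|_{HS}$ over all filters and windows subject to
\begin{equation}\label{eq:supports}
 \mathrm{supp}(w_k)\subset[(k-1)/m,(k+s)/m]\ \text{ modulo }1,\qquad1\leq k\leq m.
\end{equation}

\begin{corollary}\label{cor:supports}
For $T\in\Cl$, the infimum of this problem is at most $A\sqrt\kappa\,(\pi m)^{-s}$. Any minimizer coincides, as an operator, with the expansion associated with its windows.
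\end{corollary}
\begin{proof}
The spline windows of degree $s$ satisfy \eqref{eq:supports}, so lemmas \ref{lem:reduction} and \ref{lem:spline} give the bound. The second statement is the case of equality in \eqref{eq:slices}.
\end{proof}

\section{Summary: the main theorem}\label{sec:summary}

Table \ref{tab:summary} lists the five methods. For the last one, $H_m$ is any global minimizer, as in \cite{EW16}. The conditions on $\alpha$ include those of \cite{EW16}, which are $\alpha\geq s$ for splines and $\alpha>s$ for wavelets.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\emph{Windows} & \emph{Conditions} & $\gamma$ & $L$\\ \hline
Fourier & $m\geq1$ & $(\pi m)^{-s}$ & $1$\\
Splines & $\alpha\geq s-1$, $m\geq1$ & $(\pi m)^{-s}$ & $(\alpha+1)/m$\\
Wavelets & $\alpha\geq s$, $m=2^J\geq2\alpha$ & $(4\alpha/m)^s$ & $2\alpha/m$\\
Singular vectors & $m\geq1$ & $(\pi m)^{-s}$ & $1$\\
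Prescribed supports & $m\geq1$ & $(\pi m)^{-s}$ & $(s+1)/m$\\ \hline
\end{tabular}
\caption{The error factor $\gamma$ and a bound $L$ on the length of each window.}\label{tab:summary}
\end{table}

\begin{theorem}[Escande and Weiss, with explicit constants]\label{thm:main}
Let $s\geq1$ be an integer, $A>0$ and $0<\kappa\leq1$.
\begin{itemize}
 \item[i)] For every $T\in\Cl$, each method of table \ref{tab:summary} satisfies
 \begin{equation}
  \|H-H_m\|_{HS}\leq\gamma A\sqrt\kappa.
 \end{equation}
 \item[ii)] For every $m\geq1$, there is $T\in\Cl$ for which all expansions of order $m$ satisfy
 \begin{equation}\label{eq:lower1}
  \|H-H_m\|_{HS}\geq A\sqrt{\kappa/8}\;(4\pi m)^{-s}.
 \end{equation}
 For every $\eta>0$, there is a single $T\in\Cl$ for which all expansions of all orders $m\geq 1$ satisfy
 \begin{equation}\label{eq:lower2}
  \|H-H_m\|_{HS}\geq c\,A\sqrt\kappa\,m^{-s-\eta},
 \end{equation}
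 where $c>0$ depends only on $s$ and $\eta$.
 \item[iii)] Let $T\in\Cl$, $\epsilon>0$ and $\kappa n\geq2$, and set $\nu=(A\sqrt\kappa/\epsilon)^{1/s}$. For each method, there is an order $m$ such that $\|H-H_m\|_{HS}\leq\epsilon$ and, in the model of section \ref{sec:cost}, a product with $\bs H_m$ or $\bs H_m^*$ costs
 \begin{align}
  &O\big((1+\nu)\,n\log(\kappa n)\big)&&\text{for Fourier windows and singular vectors,}\label{eq:cost1}\\
  &O\big((1+\kappa\nu)\,n\log(\kappa n)\big)&&\text{for the three other methods.}\label{eq:cost2}
 \end{align}
 The implied constants depend only on $s$ and $\alpha$.
\end{itemize}
\end{theorem}
\begin{proof}
i) For the first three methods, combine lemma \ref{lem:reduction} with lemmas \ref{lem:fourier}, \ref{lem:spline} and \ref{lem:wavelet}. The last two are corollaries \ref{cor:svd} and \ref{cor:supports}.

ii) Apply proposition \ref{prop:lower}. For \eqref{eq:lower1}, take $t_l=1/(2m)$ for $l\leq2m$ and $t_l=0$ afterwards. For \eqref{eq:lower2}, take $t_l$ proportional to $l^{-1-2\eta}$.

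iii) The smallest admissible $m$ with $\gamma A\sqrt\kappa\leq\epsilon$ is $O(1+\nu)$. All five expansions are associated with their windows, so their filters are supported in $[-\kappa/2,\kappa/2]$ by lemma \ref{lem:reduction}. Apply lemma \ref{lem:cost} with the value of $L$ in the table.
\end{proof}

For fixed $A$ and $\epsilon$ small enough that $\kappa\nu\geq1$, the bounds \eqref{eq:cost1} and \eqref{eq:cost2} give the two operation counts recalled in the introduction.

\section{Conclusion}

The approximation rates of convolution-product expansions on the circle rest on one chain of implications: the Fourier estimate gives the spline estimate, which gives the wavelet estimate. The adaptive methods inherit the rate by comparison, and a TVIR made of disjoint strips of cosines shows that it is sharp. The wavelet step uses only that the basis is orthonormal and satisfies (W1) and (W2), so it applies unchanged to any other basis with these properties.

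\end{document}
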